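# Moment-Matched Score Smoothing in High Dimension: Memorization, Coexistence, and the Gaussian Fit

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model run with the exact empirical score returns its training set. Smoothing that score has been proposed both as an explanation of generalization and as a substitute for training. Yao and Paulin turned it into a robust sampler, MM-SOLD, by constraining the mean and covariance of the samples, but their error bounds do not describe the large bandwidths at which it is run. We determine its target at every smoothing bandwidth $\sigma$, for concentrated data in dimension $d\to\infty$ and subexponentially many samples $N\gg d$. There are three phases, with explicit boundaries in $s=\sigma\sqrt{2\log N/d}$. For small $s$ the target memorizes. For intermediate $s$ it splits, in an explicit proportion, into dilated copies of training points and a shrunken Gaussian. For large $s$ it is the Gaussian with the prescribed moments. When $\log N\le d^{1/8}$ this description holds in total variation, and no bandwidth approximates the noised data law better than the best Gaussian. We also find a separate sharp transition in the particle dynamics. Finally, we characterize what happens to latent structure that carries a constant fraction of the variance. A window of bandwidths learns separated Gaussian mixtures without memorizing, whereas the original bandwidth scaling collapses any latent density onto a null set.

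## 1 Introduction

Diffusion models generate data by following the score of a noised distribution [2]. On a finite training set the optimal score is that of a Gaussian mixture model (GMM) centered at the training points, and following it exactly leads to memorization [3]. Several works attribute generalization to an implicit smoothing of this score and analyze explicit smoothing in its place [4–8]. They show that smoothing interpolates between training points and can follow a densely sampled manifold. Too much of it collapses the samples toward barycenters.

Yao and Paulin [1] counter the collapse by forcing a system of Langevin particles to keep the mean and covariance of the GMM. Their sampler, MM-SOLD, needs no score network and is competitive with neural baselines in latent spaces. They identify its large-particle target $\rho_N$ as a quadratic tilt of the smoothed density. Their statistical bound has rate $N^{-1/d}$, and they note that their bias bound does not explain the large smoothing bandwidths of their experiments. This leaves open what the method generates when the dimension is high and the training points are far apart.

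We answer this question for data satisfying a concentration inequality. Our contributions are: (i) the phase diagram of $\rho_N$ over all smoothing bandwidths, with an approximation in total variation; (ii) a sharp threshold above which $\rho_N$ equals the Gaussian fit up to vanishing relative entropy; (iii) a sharp transition for the constrained particle dynamics, which in general occurs at a different bandwidth; and (iv) a variational description of the target for data with strong low-dimensional structure, including a consistency theorem for Gaussian mixtures.

The closest result we know is that of Latourelle-Vigeant et al. [9]. They prove that lazily trained kernel denoisers generate asymptotically Gaussian samples when $N\asymp d$, because trajectories have small overlap with every training point. Small overlaps matter here too. However, $\rho_N$ is an equilibrium law with an unknown tilt, and regions of large overlap can carry any fraction of its mass. Eldan [10] and Austin [11] approximate low-complexity Gibbs measures by mixtures of simple measures in transport distance. For $\rho_N$ we identify the components and reach total variation. The competition between one stored point and all the others is familiar from [3] and from dense associative memories [12]. Our intermediate phase resembles the condensation that a second-moment constraint causes in [13].

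Section 2 recalls the sampler and fixes the scaling, Section 3 states the results, and Section 4 gives examples. All proofs are in the appendix.

## 2 Score smoothing and moment matching

### 2.1 Concepts and formulations

Let $x_1,\dots,x_N\in\mathbb R^d$ be the training set, with mean $\mu^*$ and covariance $\widehat\Sigma_N$ (divisor $N$). For a component width $\delta>0$ and a smoothing bandwidth $\sigma\ge0$, put

$$
\hat p^\delta=\frac1N\sum_{i=1}^N\mathcal N(x_i,\delta^2I_d),\qquad V(z)=-\mathbb E_{\varepsilon\sim\mathcal N(0,I_d)}\log\hat p^\delta(z+\sigma\varepsilon),\qquad \Sigma^*=\widehat\Sigma_N+\delta^2I_d .
$$

Call a law *feasible* if it has mean $\mu^*$ and covariance $\Sigma^*$. The target $\rho_N$ is the feasible minimizer of $\int V\rho+\int\rho\log\rho$. By [1, Proposition 1] it exists, is unique, and has the form

$$
\rho_N(z)\propto\exp\Big(-V(z)-\lambda^\top(z-\mu^*)-\tfrac12(z-\mu^*)^\top\Lambda(z-\mu^*)\Big),\qquad \delta^{-2}I_d+\Lambda\succ0. \tag{1}
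$$

We compare it with the *Gaussian fit* $\gamma_N=\mathcal N(\mu^*,\Sigma^*)$ and with the noised data law $\pi^\delta=\pi_{\rm data}*\mathcal N(0,\delta^2I_d)$.

The sampler uses $P$ particles $Z^n=\mu^*+L^*y_n$, where $\Sigma^*=L^*(L^*)^\top$. The matrix $Y$ with rows $y_n^\top$ stays on the manifold $\{\mathbf 1^\top Y=0,\ Y^\top Y=PI_d\}$, whose tangent projection is

$$
\Pi_Y(H)=H-P^{-1}\mathbf 1\mathbf 1^\top H-Y\operatorname{sym}(P^{-1}Y^\top H).
$$

Let $F_P(Y)=\sum_nV(Z^n)$. The diffusion limit in [1, Lemma 1] has the Itô form

$$
\mathrm dY_t=\Pi_{Y_t}\big(-\nabla F_P(Y_t)\,\mathrm dt+\sqrt2\,\mathrm dW_t\big)-\Big(1-\frac{d+3}{2P}\Big)Y_t\,\mathrm dt. \tag{2}
$$

As in [1, Algorithm 1], it is initialized by drawing $P$ independent samples from $\hat p^\delta$, whitening them, and applying centered QR normalization.

### 2.2 High-dimensional scaling

The natural measure of smoothing turns out to be

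$$
s_d=\sigma\sqrt{2\log N/d}.
$$

**Assumption 1.** For each $d$, the $x_i$ are i.i.d. with mean zero and covariance $\Sigma$, where $\operatorname{tr}\Sigma=d$. There is a constant $K_0$ such that

$$
\mathbb P\big(|\phi(x_1)-\mathbb E\phi(x_1)|>t\big)\le2e^{-t^2/K_0^2}
$$

for all $t>0$ and all convex $1$-Lipschitz $\phi$. As $d\to\infty$, the eigenvalue distribution of $\Sigma$ converges weakly to a law $\omega$, and

$$
N/d\to\infty,\qquad \log N=o(d),\qquad \delta\to\delta_0\in(0,\infty),\qquad s_d\to s\in[0,\infty].
$$

The concentration hypothesis implies $\|\Sigma\|_{\rm op}\le2K_0^2$. It covers independent bounded coordinates, strongly log-concave laws, and Lipschitz images of Gaussian vectors. Section 3.4 adds directions of unbounded variance. The bandwidths may depend on the data, and all limits are in probability over the training set.

The image experiments in [1] use $\delta=c_\delta\mathrm{NN}/\sqrt d$ and $\sigma=c_\sigma\mathrm{NN}$, where $\mathrm{NN}$ is the mean nearest-neighbor distance. Under Assumption 1 we have $\mathrm{NN}\sim\sqrt{2d}$, so this scaling gives $\delta_0=\sqrt2c_\delta$ and $s=\infty$. The scaling $\sigma=c_\sigma\mathrm{NN}/\sqrt d$ used in [14] gives $s=0$.

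## 3 The moment-matched target in high dimension

### 3.1 Phase diagram

For $p\in[0,1]$ and $t\ge0$, let $b_p(t)$ be the positive solution of

$$
\delta_0^2\,b+p\,t\,b^2=t+\delta_0^2, \tag{3}
$$

and set $\Phi(p)=\frac12\int t\,b_p(t)\,\omega(\mathrm dt)$. Then $b_1=1$ and $b_0(t)=1+t/\delta_0^2$. The function $\Phi$ is continuous and strictly decreasing, with

$$
\Phi(1)=\frac12,\qquad \Phi(0)=s_{\rm G}:=\frac12\Big(1+\frac1{\delta_0^2}\int t^2\,\omega(\mathrm dt)\Big).
$$

Given $s$, define

$$
\bar s=\min\{\max\{s,\tfrac12\},s_{\rm G}\},\qquad p=\Phi^{-1}(\bar s),\qquad B=b_p(\Sigma),\qquad m_0=0,\quad m_i=Bx_i .
$$

**Theorem 1 (Phase diagram).** *Under Assumption 1 there are probability weights $q_0,\dots,q_N$ with $q_1+\dots+q_N\to p$ and the following properties.*

*(a) We have*

$$
W_2\Big(\rho_N,\ \sum_{i=0}^Nq_i\,\mathcal N(m_i,\delta^2B)\Big)=o(\sqrt d).
$$

*(b) If $\log N\le d^{1/8}$, there are vectors $\hat m_i$ and a covariance $\widehat C$ with $\max_i\|\hat m_i-m_i\|=o(\sqrt d)$ and $\|\widehat C-\delta^2B\|_F=o(\sqrt d)$ such that*

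$$
\operatorname{TV}\Big(\rho_N,\ \sum_{i=0}^Nq_i\,\mathcal N(\hat m_i,\widehat C)\Big)\to0 .
$$

Thus $p$ is the probability that a sample is a noisy linear image of a single training point.

| Phase | Range | Mass of copies | Target |
|---|---|---|---|
| Memorization | $s\le\frac12$ | $p=1$ | training points plus $\mathcal N(0,\delta^2I_d)$ |
| Coexistence | $\frac12<s<s_{\rm G}$ | $p=\Phi^{-1}(s)$ | dilated copies $Bx_i$ and a shrunken central Gaussian |
| Gaussian | $s\ge s_{\rm G}$ | $p=0$ | $\mathcal N(0,\Sigma+\delta^2I_d)$ |

The mechanism is as follows. The perturbation $\sigma\varepsilon$ gives some random training point an overlap of about $sd$ with the query. The smoothed score therefore responds to $x_i$ only when $\langle x_i,z\rangle$ exceeds $sd$. To leading order, $-V$ is a quadratic plus $\delta^{-2}(\max_i\langle x_i,z\rangle-sd)_+$, and a quadratic tilt of this behaves like a mixture of $N+1$ Gaussians. The central component coexists with the others when $\frac12x_i^\top Bx_i\approx sd$, which is the equation $\Phi(p)=s$. Equation (3) is the covariance constraint.

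### 3.2 The Gaussian phase and statistical consequences

Above $s_{\rm G}$ the limiting Gaussian is exactly the Gaussian fit.

**Theorem 2 (Sharp Gaussian equivalence).** *Suppose Assumption 1 holds and $\log N\le d^{1/8}$. If $s>s_{\rm G}$, there is $c>0$ such that, with probability tending to one,*

$$
\mathrm{KL}(\gamma_N\,\|\,\rho_N)\le d^{-c}.
$$

*If $s<s_{\rm G}$, then $\operatorname{TV}(\gamma_N,\rho_N)\to1$.*

The first case includes the scaling of [1]. There, even a test that knows the training set cannot distinguish $o(d^c)$ independent samples of $\rho_N$ from samples of $\gamma_N$. Tuning $\sigma$ does not help.

**Corollary 1 (No bandwidth beats a Gaussian).** *Suppose Assumption 1 holds, except that $\sigma\ge0$ is arbitrary and $s_d$ need not converge. If $W_2(\rho_N,\pi^\delta)=o(\sqrt d)$, then $W_2(\pi^\delta,\mathcal N(0,\Sigma+\delta^2I_d))=o(\sqrt d)$. If $\log N\le d^{1/8}$, then*

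$$
\operatorname{TV}(\rho_N,\pi^\delta)\ \ge\ \inf_{\psi\ \mathrm{Gaussian}}\operatorname{TV}(\psi,\pi^\delta)-o(1).
$$

### 3.3 The particle dynamics

The sampler starts near the training points and runs for finite time, so it need not be near $\rho_N$.

**Theorem 3 (Dynamical transition).** *Suppose Assumption 1 holds and $P/(d\log d)\to\infty$. Let $Z_t^1$ be the first particle of (2), and let $x_{i_1}$ be the center from which it was initialized. The following hold uniformly for $t$ in bounded intervals.*

*(a) If $s<1$, then $W_2\big(\mathcal L(Z_t^1-x_{i_1}),\mathcal N(0,\delta^2I_d)\big)=o(\sqrt d)$.*

*(b) If $s>1$, then for independent $X\sim\hat p^\delta$ and $G\sim\gamma_N$,*

$$
W_2\Big(\mathcal L(Z_t^1),\ \mathcal L\big(e^{-t}X+\sqrt{1-e^{-2t}}\,G\big)\Big)=o(\sqrt d).
$$

Below $s=1$ a typical particle stays at its own training point. Above it the sampler is, to leading order, an Ornstein–Uhlenbeck noising process from the training GMM to the Gaussian fit.

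In both cases $\|Z_t^1\|^2/d\to1+\delta_0^2$. In the coexistence phase, $\rho_N$ instead puts mass $1-p$ at a strictly smaller radius. Hence for $\frac12<s<s_{\rm G}$ with $s\ne1$, the time needed to approach $\rho_N$ diverges with $d$.

### 3.4 Data with strong latent structure

We now add $k$ directions of variance of order $d$, with $k$ fixed:

$$
x_i=(\sqrt d\,u_i,\ \xi_i)\in\mathbb R^k\times\mathbb R^d. \tag{4}
$$

The pairs $(u_i,\xi_i)$ are i.i.d., but $u_i$ and $\xi_i$ may be dependent. The law $\nu$ of $u_i$ is fixed and has compact support $\mathcal S$ and nonsingular covariance. The target is rotation equivariant, so the method need not know this splitting.

For $\alpha\ge0$, let $\mathcal O_\alpha$ be the set of minimizers of

$$
\nu'\ \longmapsto\ \int\mathbb E_{\varepsilon'\sim\mathcal N(0,I_k)}\operatorname{dist}(u+\alpha\varepsilon',\mathcal S)^2\,\nu'(\mathrm du) \tag{5}
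$$

among laws with the mean and covariance of $\nu$.

**Theorem 4 (Latent structure).** *Let the $\xi_i$ and the bandwidths satisfy Assumption 1, with $\log N\le d^{1/8}$, $s>s_{\rm G}$ and $\sigma/\sqrt d\to\alpha\in[0,\infty)$. Write $(\sqrt d\,U,\zeta)\sim\rho_N$ for the target built from (4). Then*

$$
W_2\big(\rho_N,\ \mathcal L(\sqrt d\,U)\otimes\mathcal N(0,\Sigma+\delta^2I_d)\big)=o(\sqrt d),\qquad \inf_{\nu'\in\mathcal O_\alpha}W_2(\mathcal L(U),\nu')\to0 .
$$

*The set $\mathcal O_0$ consists of the laws on $\mathcal S$ with the mean and covariance of $\nu$. For $\alpha>0$, all laws in $\mathcal O_\alpha$ are supported on one Lebesgue-null set, which depends on $\nu$ only through $\mathcal S$ and these two moments.*

When $s>s_{\rm G}$ and $\sigma=o(\sqrt d)$, the method therefore recovers the latent support, in the sense that its samples lie on it, and draws fresh Gaussian residuals. The scaling of [1] has $\alpha=\sqrt2c_\sigma>0$, and there a latent density is never recovered.

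**Corollary 2 (Consistency for Gaussian mixtures).** *In Theorem 4 let $\alpha=0$, and let $\xi_i\sim\mathcal N(0,\Sigma)$ be independent of $u_i$. Suppose that $\mathcal S$ is finite and the vectors $(1,v,vv^\top)$, $v\in\mathcal S$, are linearly independent. Then $W_2(\rho_N,\pi^\delta)=o(\sqrt d)$. Both $\hat p^\delta$ and $\gamma_N$ stay at distance at least $c\sqrt d$ from $\pi^\delta$.*

The condition on $\mathcal S$ holds for affinely independent centers. The number of components is not supplied to the method, and the moment constraints determine their weights.

## 4 Examples

**Isotropic data.** If $\Sigma=I_d$, then $s_{\rm G}=\frac12(1+\delta_0^{-2})$. In the coexistence phase,

$$
B=2sI_d,\qquad p=\frac{1+\delta_0^2-2s\delta_0^2}{4s^2}.
$$

These formulas are the same for Gaussian data and for uniform data on $\{\pm1\}^d$. For the cube, Corollary 1 rules out consistency at every $\sigma$ when $\log N=o(d)$.

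**Padded planar data.** Take a bounded planar law, such as a checkerboard, centered and scaled to total variance $2$. Append $d-2$ independent standard Gaussian coordinates. Assumption 1 holds, so in the Gaussian phase of Theorem 2 the first two coordinates of $\rho_N$ become Gaussian in total variation. The planar pattern disappears.

**Distance-based duplicate rates.** The duplicate rate in [1] flags a sample whose distance to the training set is below a quantile of the within-training nearest-neighbor distances. Under Assumption 1 the squared threshold is $(2+o(1))d$. Take $\Sigma=I_d$, $\delta_0^2=0.1$ and $s=3/2$. The copies $3x_i+\mathcal N(0,0.3I_d)$ have cosine similarity $0.98$ with $x_i$ but squared distance $4.3d$ from it. The central samples have squared distance $1.3d$ from every training point. In the limit, the statistic flags exactly the samples that are not copies.

## 5 Conclusion and discussion

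For concentrated high-dimensional data, moment-matched score smoothing passes from memorization to the Gaussian fit through a phase in which copies and Gaussian samples coexist. No intermediate bandwidth learns non-Gaussian structure. Latent structure with variance proportional to the dimension behaves differently, and separated Gaussian mixtures are learned in an explicit window. These results suggest including the Gaussian fit as a baseline and measuring copying by overlap as well as distance.

The thresholds rest on asymptotics for Gaussian maxima, which converge only logarithmically in $N$. We therefore make no quantitative claim about the experiments in [1]. The theorems concern the exact smoothed score and continuous time, and do not cover finite Monte Carlo budgets, nearest-neighbor truncation, or fixed step sizes. We do not treat $\delta\to0$ or exponential $N$. The individual weights $q_i$ remain undetermined, as does the limit selected when $\mathcal O_\alpha$ has several elements.

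## Appendix A. Notation and standard inequalities

Constants $c,C>0$ may change from line to line and do not depend on $d$. Inequalities are asserted for large $d$. We write $h$ for differential entropy, $\mu|_K$ for a law conditioned on $K$, and

$$
\beta=\sqrt{2\log N},\qquad M(z)=\max_{1\le i\le N}\langle x_i,z\rangle .
$$

Note that $\sigma\sqrt d\,\beta=s_dd$. We use the following facts.

**(F1)** If $\mu\propto e^{-\phi}\mathbf 1_K$, with $K$ convex and $\nabla^2\phi\succeq aI$ on $K$ for some $a>0$, then [15]

$$
\operatorname{Var}_\mu g\le\frac1a\,\mathbb E_\mu\|\nabla g\|^2,\qquad \mathrm{KL}(\mu'\|\mu)\le\frac1{2a}\,\mathbb E_{\mu'}\Big\|\nabla\log\frac{\mathrm d\mu'}{\mathrm d\mu}\Big\|^2 .
$$

**(F2)** If $\psi$ is Gaussian with covariance $Q$, then $W_2^2(\mu,\psi)\le2\|Q\|_{\rm op}\mathrm{KL}(\mu\|\psi)$ [16].

**(F3)** An $a$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2a^2)}$. The expected maximum of a centered Gaussian vector is monotone in the variances of its increments (Sudakov–Fernique) [17].

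**(F4)** The expected maximum $\mathfrak m_n$ of $n$ independent standard normal variables satisfies $\mathfrak m_n=\sqrt{2\log n}+o(1)$.

## Appendix B. The smoothed potential

**Lemma 1 (Regular training sets).** *Under Assumption 1, $\|\mu^*\|\to0$ and $\|\widehat\Sigma_N-\Sigma\|_{\rm op}\to0$. Let $\kappa=C\sqrt{\log N/d}$. With probability tending to one,*

$$
\big|(x_i-\mu^*)^\top Q(x_j-\mu^*)-\mathbf 1_{i=j}\operatorname{tr}(Q\Sigma)\big|\le\kappa d \tag{6}
$$

*for all $i,j$ and all $Q=b_{p'}(\Sigma)^r$ with $p'\in[0,1]$ and $r\in\{0,1,2\}$.*

*Proof.* We have $\mathbb E\|\mu^*\|^2=d/N$. Unit linear forms of $x_1$ are uniformly sub-Gaussian, so the net argument of [17, Theorem 4.6.1] bounds the covariance error by $C\sqrt{d/N}$ with high probability.

Fix $Q$. The function $\|Q^{1/2}x\|$ is convex and $C$-Lipschitz, with second moment $\operatorname{tr}(Q\Sigma)$. It is therefore within $C\sqrt{\log N}$ of $\sqrt{\operatorname{tr}(Q\Sigma)}$, except with probability $N^{-4}$. For $i\ne j$, condition on $x_j$ with $\|x_j\|\le2\sqrt d$. Then $|x_i^\top Qx_j|\le C\sqrt{d\log N}$, except with probability $N^{-4}$.

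Take a union bound over $i,j,r$ and $p'\in\{0,1/d,\dots,1\}$. Since $b_{p'}(t)$ is Lipschitz in $p'$, uniformly for bounded $t$, the remaining values of $p'$ cost $O(1)$. Centering costs $O(\sqrt d)$. ∎

The construction is translation equivariant and $\|\mu^*\|\to0$, so from now on we take $\mu^*=0$. In particular $M\ge0$. By the subsequence criterion for convergence in probability, we may treat the training sets and bandwidths as deterministic sequences satisfying Lemma 1 and the limits in Assumption 1. The event in Lemma 1 does not involve $\sigma$. We abbreviate $\rho=\rho_N$ and $\gamma=\gamma_N$.

Set $G_i=\sigma\langle x_i,\varepsilon\rangle$ and $e_i=\langle x_i,z\rangle+G_i-\|x_i\|^2/2$, and define

$$
\ell(z)=\mathbb E\log\sum_ie^{e_i/\delta^2},\qquad f=\ell-\ell(0).
$$

Then $V(z)=\|z\|^2/(2\delta^2)-\ell(z)+\text{const}$. Among feasible laws $\pi$, the target $\rho$ therefore maximizes

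$$
\mathbb E_\pi f+h(\pi),\qquad\text{or equivalently}\qquad\mathbb E_\pi\ell-\mathrm{KL}(\pi\|\gamma). \tag{7}
$$

Let $w_i\propto e^{e_i/\delta^2}$ be the softmax weights, $\bar w_i=\mathbb Ew_i$, and $\bar x=\sum_iw_ix_i$. Differentiation and Gaussian integration by parts give

$$
\nabla\ell=\frac1{\delta^2}\sum_i\bar w_ix_i,\qquad \nabla^2\ell=\frac1{\delta^4}\,\mathbb E\sum_iw_i(x_i-\bar x)(x_i-\bar x)^\top=\frac{\mathbb E[\bar x\varepsilon^\top]}{\sigma\delta^2}, \tag{8}
$$

where the last form requires $\sigma>0$. Hence $\ell$ is convex and $C\sqrt d$-Lipschitz.

By (6), $\|x_i-x_j\|^2=2d(1+O(\kappa))$ for $i\ne j$. Comparing in both directions with independent variables, (F3) gives

$$
\mathbb E\max_{j\in J}G_j=(1+O(\kappa))\,\sigma\sqrt d\,\mathfrak m_{|J|} \tag{9}
$$

uniformly over nonempty index sets $J$.

**Lemma 2 (Regions where $\ell$ is nearly affine).**

*(i) Fix $R>0$ and $0<s'<s$. Uniformly on $\{\|z\|\le R\sqrt d,\ M(z)\le s'd\}$, we have $\|\nabla\ell\|=o(\sqrt d)$. If $\log N\le d^{1/8}$, then also $\|\nabla^2\ell\|_F^2\le d^{-c}$ there.*

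*(ii) Fix $s<s''<\infty$. Uniformly in $i$ and on $\{\langle x_i,z\rangle-\max_{j\ne i}\langle x_j,z\rangle\ge s''d\}$, we have $\|\delta^2\nabla\ell-x_i\|=o(\sqrt d)$ and $\|\nabla^2\ell\|_F=o(1)$.*

*Proof.* (i) Choose $\eta\in(0,1)$ with $s'\le(1-\eta)s_d$ for large $d$. The average of $\langle x_j,z\rangle^2$ is $z^\top\widehat\Sigma_Nz\le Cd$. So $|\langle x_j,z\rangle|\le C\sqrt d$ on a set $J$ of at least $N/2$ indices, and (9) gives $\mathbb E\max_JG_j=(1+o(1))s_dd$.

Fix $i$. Both $G_i$ and $\max_JG_j$ are $(2s_dd/\beta)$-Lipschitz in $\varepsilon$. Outside an event of probability $2N^{-c}$,

$$
G_i\le\eta s_dd/4,\qquad\max_JG_j\ge(1-\eta/4)s_dd .
$$

These bounds imply $e_i-\max_Je_j\le-\eta s_dd/2+o(d)$, and hence $w_i\le e^{-cd}$. Thus $\max_i\bar w_i\le3N^{-c}$.

The nonzero eigenvalues of $\sum_i\bar w_ix_ix_i^\top$ are those of the matrix $(\sqrt{\bar w_i\bar w_j}\langle x_i,x_j\rangle)_{ij}$. That matrix is within $\kappa d$ of $d\operatorname{diag}(\bar w)$ in Frobenius norm. With $\tau=3N^{-c}+\kappa$, every unit vector $v$ therefore satisfies

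$$
\mathbb E\langle v,\bar x\rangle^2\le\sum_i\bar w_i\langle v,x_i\rangle^2\le\tau d .
$$

This proves the gradient bound. By (8), Cauchy–Schwarz and (9),

$$
\|\nabla^2\ell\|_{\rm op}\le\frac{\sqrt{\tau d}}{\sigma\delta^2}\le C\beta\sqrt\tau,\qquad \operatorname{tr}\nabla^2\ell\le\frac{\mathbb E\max_jG_j}{\sigma^2\delta^2}\le C\beta^2 .
$$

The Hessian is positive semidefinite, so $\|\nabla^2\ell\|_F^2\le C\beta^3\sqrt\tau$. If $\log N\le d^{1/8}$, then $\beta^6\kappa\le Cd^{-1/16}$. Also $\beta^6N^{-c}\le Cd^{-c/2}$, which completes (i).

(ii) Put $\eta=(s''-s)/3$. The variable $\max_j(G_j-G_i)$ has mean at most $(s+\eta)d$ and is $2\sigma\sqrt d$-Lipschitz in $\varepsilon$. It exceeds $(s+2\eta)d$ with probability at most $e^{-cd/\sigma^2}$. Otherwise $e_j-e_i\le-(\eta-\kappa)d$ for all $j\ne i$. Since $\log N=o(d)$,

$$
1-\bar w_i\le2e^{-cd/(1+\sigma^2)} .
$$

Here $\sigma^2=s_d^2d/\beta^2=o(d)$, so the gradient bound follows.

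If $\sigma\le1$, the first Hessian formula in (8) gives $\operatorname{tr}\nabla^2\ell\le Cd(1-\bar w_i)=o(1)$. If $\sigma>1$, apply Bessel's inequality to the orthonormal coordinates of $\varepsilon$:

$$
\|\nabla^2\ell\|_F^2=\frac{\|\mathbb E[(\bar x-x_i)\varepsilon^\top]\|_F^2}{\sigma^2\delta^4}\le\frac{\mathbb E\|\bar x-x_i\|^2}{\sigma^2\delta^4}\le\frac{Cd}{\sigma^2}e^{-cd/(2\sigma^2)}=o(1).\qquad∎
$$

**Lemma 3 (Global envelope).** *Let $s'=0$ or $0<s'<s$, and let $\eta>0$. For large $d$ and all $z$,*

$$
\delta^2f(z)\le(M(z)-s'd)_++\eta(d+\|z\|^2).
$$

*If $s<\infty$, then $\delta^2f(z)\ge M(z)-sd-o(d)$ uniformly in $z$.*

*Proof.* By (8), $\delta^2(f(z)-f(tz))\le(1-t)M(z)$ for $0\le t\le1$. Taking $t=0$ settles the case $s'=0$. It also settles $\|z\|>R\sqrt d$ with $R=2/\eta$, since then $M(z)\le2\sqrt d\|z\|\le\eta\|z\|^2$.

Otherwise take $t=\min\{1,s'd/M(z)\}$. The segment from $0$ to $tz$ lies in the region of Lemma 2(i), so $f(tz)=o(d)$. Also $(1-t)M(z)=(M(z)-s'd)_+$.

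For the lower bound, keeping one term of the sum gives $\delta^2\ell(z)\ge M(z)-d/2-\kappa d$. On the other hand,

$$
\delta^2\ell(0)\le\mathbb E\max_jG_j-d/2+\kappa d+\delta^2\log N. \tag{10}
$$

Subtract and use (9). ∎

**Lemma 4 (Exponential moment above the threshold).** *If $s>s_{\rm G}$, there is $\theta>1$ such that, whenever $\|v\|=o(\sqrt d)$,*

$$
\log\mathbb E_\gamma\exp\big(\theta(f(Z)-\langle v,Z\rangle)\big)\le o(d).
$$

*Proof.* Choose $1<\theta<\theta'$ and $s'$ with $\theta's_{\rm G}<s'<s$. We have $\|\Sigma^*-\delta^2b_0(\Sigma)\|_{\rm op}\to0$, so (6) gives $x_i^\top\Sigma^*x_i=2\delta^2s_{\rm G}d+o(d)$. Hence

$$
\mathbb E_\gamma\exp\Big(\frac{\theta'}{\delta^2}(M-s'd)_+\Big)\le1+N\exp\Big(\frac{\theta'd}{\delta^2}\big(\theta's_{\rm G}-s'+o(1)\big)\Big)\le2 .
$$

By Lemma 3, $f(z)-\langle v,z\rangle\le\delta^{-2}(M(z)-s'd)_++C\eta(d+\|z\|^2)$. Apply Hölder's inequality with exponent $\theta'/\theta$. Since $\|\Sigma^*\|_{\rm op}\le C$, the quadratic term contributes at most $e^{C\eta d}$ for small $\eta$. Let $\eta\downarrow0$. ∎

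## Appendix C. Proofs for the equilibrium target

### C.1 Proof of Theorem 1

The first two steps compare $\rho$ with an explicit mixture and prove (a). The remaining three show that $\rho$ is Gaussian on each cell of that mixture and prove (b).

Write $\varphi_i=\mathcal N(m_i,\delta^2B)$ for $0\le i\le N$. We have $I_d\preceq B\preceq CI_d$. By (6), uniformly in $i,j\ge1$,

$$
x_i^\top Bx_j=2\bar sd\,\mathbf 1_{i=j}+o(d),\qquad\|m_i\|^2=\operatorname{tr}(B^2\Sigma)+o(d). \tag{11}
$$

**Step 1: An entropy bound.** Let $\pi=(1-p)\varphi_0+\frac pN\sum_{i\ge1}\varphi_i$. It has mean zero and covariance $\Sigma_\pi=\delta^2B+pB\widehat\Sigma_NB$. By (3) and Lemma 1, $\|\Sigma_\pi-\Sigma^*\|_{\rm op}\to0$.

The image of $\pi$ under $(\Sigma^*)^{1/2}\Sigma_\pi^{-1/2}$ is feasible. This matrix is $I_d+o(1)$ in operator norm, so it changes $h(\pi)$ and $\mathbb E_\pi f$ by $o(d)$. By (7) and concavity of entropy,

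$$
\mathbb E_\rho f+h(\rho)\ge\mathbb E_\pi f+h(\varphi_0)-o(d).
$$

Jensen's inequality gives $\mathbb E_{\varphi_0}f\ge0$. If $p>0$, then $s<\infty$, and Lemma 3 with (11) gives

$$
\mathbb E_{\varphi_i}f\ge f(m_i)\ge\delta^{-2}(2\bar s-s)d-o(d)\qquad(i\ge1).
$$

Since $\rho$ is feasible,

$$
-\mathbb E_\rho\log\varphi_0=h(\varphi_0)+\tfrac12\operatorname{tr}\big((\delta^2B)^{-1}\Sigma^*-I_d\big)=h(\varphi_0)+\delta^{-2}p\bar sd+o(d).
$$

In all three phases $p(\bar s-s)=(\bar s-s)_+$, where the left side is read as zero if $p=0$. Combining the three displays,

$$
\mathrm{KL}(\rho\|\varphi_0)\le\mathbb E_\rho f-\delta^{-2}(\bar s-s)_+d+o(d).
$$

Now apply Lemma 3, using $\mathbb E_\rho\|Z\|^2\le Cd$ and $(M-s'd)_+\le(M-\bar sd)_++(\bar s-s')d$ for $s'\le\bar s$. Let $\eta\downarrow0$ and $s'\uparrow\min\{s,\bar s\}$, or take $s'=0$ if $s=0$. We obtain

$$
\mathrm{KL}(\rho\|\varphi_0)\le\delta^{-2}\,\mathbb E_\rho(M-\bar sd)_++o(d). \tag{12}
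$$

**Step 2: Decomposition into cells.** For $i\ge1$,

$$
\delta^2\log\frac{\varphi_i}{\varphi_0}(z)=\langle x_i,z\rangle-\tfrac12x_i^\top Bx_i=\langle x_i,z\rangle-\bar sd+o(d). \tag{13}
$$

So (12) says that $\mathbb E_\rho\log(\rho/\max_{0\le i\le N}\varphi_i)\le o(d)$. Let $\Omega_i$ be the set on which $\varphi_i$ is the largest of these densities. Put $q_i=\rho(\Omega_i)$ and $\rho^{(i)}=\rho|_{\Omega_i}$. Then

$$
\sum_iq_i\,\mathrm{KL}(\rho^{(i)}\|\varphi_i)=\mathbb E_\rho\log\frac{\rho}{\max_i\varphi_i}+\sum_iq_i\log\frac1{q_i}\le o(d)+\log(N+1)=o(d).
$$

By (F2),

$$
\sum_iq_iW_2^2(\rho^{(i)},\varphi_i)=o(d), \tag{14}
$$

which implies the bound in (a). Comparing second moments then gives

$$
\operatorname{tr}\Sigma^*=\delta^2\operatorname{tr}B+(1-q_0)\operatorname{tr}(B^2\Sigma)+o(d).
$$

Equation (3) gives the same identity with $p$ in place of $1-q_0$. Since $\operatorname{tr}(B^2\Sigma)\ge d$, we conclude that $1-q_0\to p$.

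**Step 3: Localization to convex sets.** From now on $\log N\le d^{1/8}$. By (14) and Markov's inequality, there is $\epsilon_d\to0$ such that the indices with $W_2(\rho^{(i)},\varphi_i)\le\epsilon_d\sqrt d$ have total weight $1-o(1)$. Remove $i=0$ if $p=1$, and remove all $i\ge1$ if $p=0$. Call the remaining indices *good*. They still have weight $1-o(1)$, and the estimates below are uniform over them.

Define the convex set

$$
D=\Big\{y:\ \|y\|^2\le4(1+\delta_0^2)d,\ \ \max_j|\langle x_j,y\rangle|\le d/20\Big\}.
$$

It contains a centered ball of radius $c\sqrt d$. Since $\delta^2\operatorname{tr}B\le(1+\delta_0^2+o(1))d$ and $\log N=o(d)$, we have $\varphi_i(m_i+\frac34D)\to1$. Hence $\rho^{(i)}(m_i+D)\to1$ for good $i$.

Fix a good $i$ and let $K=m_i+2D$. By (11), (13) and $\bar s\ge\frac12$, we have $K\subset\Omega_i$. Moreover,

$$
\sup_K\|\nabla^2\ell\|_F=o(1). \tag{15}
$$

Indeed, if $i=0$, then $p<1$, so $s>\frac12$ and Lemma 2(i) applies with $s'=\frac1{10}$. If $i\ge1$, then $p>0$, so $s\le\bar s$. On $K$ the gap in Lemma 2(ii) is then at least $(2\bar s-\frac15-o(1))d\ge(s+\frac14)d$.

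**Step 4: Gaussian approximation on $K$.** By (1), $\rho\propto\exp(\ell(z)-\lambda^\top z-\frac12z^\top Az)$ with $A=\delta^{-2}I_d+\Lambda\succ0$. This density has Gaussian tails, so we may integrate by parts. We get $\lambda=\mathbb E_\rho\nabla\ell$, and hence $\|\lambda\|\le C\sqrt d$.

The Fisher information matrix of $\rho$ is $A-\mathbb E_\rho\nabla^2\ell$. By the Cramér–Rao inequality it dominates $(\Sigma^*)^{-1}$. Since $\ell$ is convex,

$$
A\succeq(\Sigma^*)^{-1}\succeq cI_d .
$$

We need no other information about the tilt.

Put $v=\mathbb E_{\rho|_K}\nabla\ell$, and define

$$
\widehat C=A^{-1},\qquad\hat m_i=A^{-1}(v-\lambda),\qquad\psi_i=\mathcal N(\hat m_i,\widehat C).
$$

By (15), (F1) applies to both $\psi_i|_K$ and $\rho|_K$ with constants independent of $d$. Use the entropy inequality for the first and the variance inequality for the second:

$$
\mathrm{KL}(\rho|_K\,\|\,\psi_i|_K)\le C\,\mathbb E_{\rho|_K}\|\nabla\ell-v\|^2\le C\sup_K\|\nabla^2\ell\|_F^2=o(1).
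$$

Pinsker's inequality gives $\operatorname{TV}(\rho|_K,\psi_i|_K)\to0$.

**Step 5: Removing the truncation.** The function $g(t)=\log\psi_i(m_i+tD)$ is concave, because Gaussian measures are log-concave. By Steps 3 and 4, $\psi_i|_K(m_i+D)\to1$. In other words, $g(2)-g(1)\to0$.

We have $\|\hat m_i-m_i\|\le C\sqrt d$ and $\|\widehat C\|_{\rm op}\le C$, so $g(t_0)\to0$ for a large constant $t_0>2$. Concavity gives

$$
g(1)\ge g(t_0)-(t_0-1)\big(g(2)-g(1)\big)\to0 .
$$

Thus $\psi_i(K)\to1$, and $\operatorname{TV}(\rho^{(i)},\psi_i)\to0$.

We can now couple $\psi_i$ and $\varphi_i$, through $\rho^{(i)}$, at distance $o(\sqrt d)$ in probability. Both have fourth moments $O(d^2)$, so $W_2(\psi_i,\varphi_i)=o(\sqrt d)$. For Gaussian laws,

$$
W_2^2(\psi_i,\varphi_i)=\|\hat m_i-m_i\|^2+\min_{O\ \rm orthogonal}\|\widehat C^{1/2}-\delta B^{1/2}O\|_F^2 .
$$

Both covariances have bounded operator norm, so the stated bounds on $\hat m_i$ and $\widehat C$ follow. Set $\hat m_i=m_i$ for the indices that are not good. Summing over $i$ with weights $q_i$ proves (b). ∎

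### C.2 Proofs of Theorem 2 and Corollary 1

**Step 1: Reduction to a known tilt.** Let $s>s_{\rm G}$ and $K=2D$, so that $\gamma(K^c)\le e^{-cd}$. Put

$$
v=\mathbb E_{\gamma|_K}\nabla\ell,\qquad g=f-\langle v,\cdot\rangle,\qquad\tilde\rho\propto e^g\gamma .
$$

Lemma 2(i) gives $\|v\|=o(\sqrt d)$. We use the Pythagorean identity of [18]. The function $\log(\rho/\tilde\rho)$ is a quadratic polynomial, so its mean under $\gamma$ equals its mean under $\rho$, which is nonnegative. Therefore

$$
\mathrm{KL}(\gamma\|\rho)\le\mathrm{KL}(\gamma\|\tilde\rho)=\log\mathbb E_\gamma e^{g-\mathbb E_\gamma g}. \tag{16}
$$

**Step 2: Estimating the normalizer.** On $K$ we have $\|\nabla^2\ell\|_F^2\le d^{-c}$. So (F1) applies to $\tilde\rho|_K$ and $\gamma|_K$, and gives

$$
\log\mathbb E_{\gamma|_K}e^g-\mathbb E_{\gamma|_K}g=\mathrm{KL}(\gamma|_K\,\|\,\tilde\rho|_K)\le C\,\mathbb E_{\gamma|_K}\|\nabla\ell-v\|^2\le Cd^{-c}.
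$$

Since $|g(z)|\le C\sqrt d\|z\|$, we have $|\mathbb E_{\gamma|_K}g-\mathbb E_\gamma g|\le e^{-cd}$. Off $K$, Hölder's inequality and Lemma 4 give

$$
\mathbb E_\gamma[e^g\mathbf 1_{K^c}]\le e^{o(d)}\gamma(K^c)^{1-1/\theta}\le e^{-cd}.
$$

Finally, $\mathbb E_\gamma g\ge g(0)=0$ by convexity. The right side of (16) is thus at most $\log(e^{Cd^{-c}}+e^{-cd})$. Decreasing $c$ proves the first claim of Theorem 2.

**Step 3: Separation below the threshold.** Let $s<s_{\rm G}$, so that $p>0$. For every $\eta>0$, concentration and a union bound show that $\gamma$ and $\pi^\delta$ give probability $1-o(1)$ to

$$
E=\Big\{z:\ \big|\|z\|^2-(1+\delta_0^2)d\big|\le\eta d,\ \ M(z)\le\eta d\Big\}.
$$

Under $\varphi_0$, equation (3) gives $\|Z\|^2\le(1+\delta_0^2-p+o(1))d$ with high probability. Under $\varphi_i$ with $i\ge1$, equation (11) gives $M(Z)\ge(1-o(1))d$ with high probability. Take $\eta=p/2$. By Theorem 1(a), a sample of $\rho$ is at distance at least $c\sqrt d$ from $E$ with probability $1-o(1)$. Hence

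$$
\operatorname{TV}(\rho,\gamma)\to1,\qquad\operatorname{TV}(\rho,\pi^\delta)\to1,\qquad W_2(\rho,\pi^\delta)\ge c\sqrt d. \tag{17}
$$

This completes the proof of Theorem 2.

**Step 4: Arbitrary bandwidths.** For Corollary 1, pass to a subsequence along which $s_d$ converges in $[0,\infty]$. If $s<s_{\rm G}$, use (17). If $s\ge s_{\rm G}$, then $p=0$. Theorem 1(a) puts $\rho$ within $o(\sqrt d)$ of $\mathcal N(0,\Sigma+\delta^2I_d)$, and Theorem 1(b) puts it within $o(1)$ of a Gaussian in total variation. The triangle inequality gives both claims. ∎

## Appendix D. Proof of Theorem 3

We couple (2) synchronously with independent linear particles, as in [19]. Write $L=L^*$, and let $x_{i_n}$ be the initial center of particle $n$.

**Step 1: Reference particles.** Let $\bar Y_0$ be the whitened initial sample before QR normalization. Let $\mathrm d\bar Y=\bar{\mathsf F}\,\mathrm dt+\sqrt2\,\mathrm dW$, with the same $W$ as in (2). Its rows are $\bar y_n$, and we put $\bar z_n=L\bar y_n$. The rows of $\bar{\mathsf F}$, and a function $\mathsf F$, are defined by

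$$
\begin{aligned}
s<1:&\quad\bar{\mathsf F}_n=\delta^{-2}L^\top(x_{i_n}-\bar z_n),&&\mathsf F(y)=L^\top\nabla\ell(Ly)-\delta^{-2}L^\top Ly,\\
s>1:&\quad\bar{\mathsf F}_n=-\bar y_n,&&\mathsf F(y)=L^\top\nabla\ell(Ly)-y .
\end{aligned}
$$

Since $\Pi_Y(YQ)=0$ for symmetric $Q$, in both cases $-\Pi_Y\nabla F_P(Y)=\Pi_Y\mathsf F(Y)$, with $\mathsf F$ applied to each row.

For $s<1$, the process $\bar z_n-x_{i_n}$ is stationary with law $\mathcal N(0,\delta^2I_d)$ and is independent of $i_n$. For $s>1$, $\bar z_n$ has the law in part (b). By exchangeability it suffices to show that $\Delta=Y-\bar Y$ satisfies $\mathbb E\|\Delta_t\|_F^2=o(Pd)$.

In both cases, at every time,

$$
\mathbb E\bar{\mathsf F}_n=0,\qquad\mathbb E[\bar y_n\bar{\mathsf F}_n^\top]=-I_d. \tag{18}
$$

Let $X$ have rows $x_{i_n}^\top$. Since $\|x_i\|^2\le2d$ and $P\gg d\log d$, the matrix Bernstein inequality gives $\|X^\top X/P-\widehat\Sigma_N\|_{\rm op}\to0$ in probability [17, Theorem 5.6.1]. For an independent standard Gaussian $P\times d$ matrix $\Gamma$, we also have $\Gamma^\top\Gamma/P-I_d\to0$ and $X^\top\Gamma/P\to0$ in operator norm.

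Each of $\bar Y_0$ and $\bar{\mathsf F}_t$ is distributed as $XQ_1+\Gamma Q_2$ with bounded $Q_1,Q_2$. Hence $\|\bar Y_0^\top\bar Y_0/P-I_d\|_{\rm op}\to0$. Also $\|\bar{\mathsf F}_t\|_{\rm op}\le C\sqrt P$ with probability $1-o(1)$, where the probability bound is uniform in $t$.

**Step 2: Initial error.** Centering $\bar Y_0$ changes it by a matrix of mean squared Frobenius norm $d$. The centered matrix equals $Y_0R$, where $R$ is upper triangular with positive diagonal and $\|R^\top R-I_d\|_{\rm op}\to0$ in probability. Since $R_{jj}\ge1+\log R_{jj}$,

$$
\|Y_0-Y_0R\|_F^2=P\|I_d-R\|_F^2\le P\big(\operatorname{tr}R^\top R-d-\log\det R^\top R\big).
$$

The right side is $o(Pd)$ in probability. As $\mathbb E\|\Delta_0\|_F^4\le C(Pd)^2$, it follows that $\mathbb E\|\Delta_0\|_F^2=o(Pd)$.

**Step 3: Force error.** For $s<1$, $\bar z_n$ is $x_{i_n}$ plus an independent centered Gaussian with bounded covariance. For $s>1$ the same holds with $e^{-t}x_{i_n}$ in place of $x_{i_n}$.

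Take a small constant $\eta$. With probability $1-o(1)$, the ball of radius $\eta\sqrt d$ around $\bar z_n$ lies in a region of Lemma 2. For $s<1$ this is region (ii) with $i=i_n$ and $s<s''<1$. For $s>1$ it is region (i) with $1<s'<s$.

If $Ly_n$ is in that ball, Lemma 2 gives $\|\mathsf F(y_n)-\bar{\mathsf F}_n\|\le C\|y_n-\bar y_n\|+o(\sqrt d)$. If it is outside, the same bound follows from $\|\nabla\ell\|\le C\sqrt d\le C\|y_n-\bar y_n\|/\eta$. On the exceptional event the bound holds with $C\sqrt d$ in place of $o(\sqrt d)$. Therefore

$$
\mathbb E\|\mathsf F(Y)-\bar{\mathsf F}\|_F^2\le C\,\mathbb E\|\Delta\|_F^2+o(Pd). \tag{19}
$$

**Step 4: Constraint error.** The drift of $\Delta$ is $\Pi_Y(\mathsf F(Y)-\bar{\mathsf F})+\mathcal E+\frac{d+3}{2P}Y$, where

$$
\mathcal E=\Pi_Y\bar{\mathsf F}-\bar{\mathsf F}-Y=-P^{-1}\mathbf 1\mathbf 1^\top\bar{\mathsf F}-Y\operatorname{sym}(P^{-1}Y^\top\bar{\mathsf F}+I_d).
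$$

Since $\|Y\|_{\rm op}=\sqrt P$,

$$
\|\mathcal E\|_F\le P^{-1/2}\|\bar{\mathsf F}^\top\mathbf 1\|+\sqrt P\,\|P^{-1}\bar Y^\top\bar{\mathsf F}+I_d\|_F+P^{-1/2}\|\bar{\mathsf F}\|_{\rm op}\|\Delta\|_F .
$$

By (18) and independence of the rows, the first two terms have mean squares $O(d)$ and $O(d^2)$. The third is at most $C\|\Delta\|_F$ outside an event of probability $o(1)$. That event contributes $o(Pd)$ to $\mathbb E\|\mathcal E\|_F^2$, because $\|\mathcal E\|_F\le\|\bar{\mathsf F}\|_F+\sqrt{Pd}$ has fourth moment $O((Pd)^2)$. So $\mathcal E$ also obeys the bound in (19).

**Step 5: Conclusion.** The martingale part of $\Delta$ is $\sqrt2(\Pi_Y-\mathrm{Id})\,\mathrm dW$, and the normal space has dimension $d(d+3)/2=o(Pd)$. Itô's formula gives

$$
\frac{\mathrm d}{\mathrm dt}\mathbb E\|\Delta\|_F^2\le C\,\mathbb E\|\Delta\|_F^2+o(Pd).
$$

Grönwall's inequality and Step 2 finish the proof. ∎

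## Appendix E. Proofs of Theorem 4 and Corollary 2

Here $\rho$, $\gamma$ and $\ell$ refer to the full data (4). The functions $\ell^\xi$, $f^\xi$ and the variables $G_j$ refer to the residuals $\xi_i$, which we center. In the deterministic reduction we also require the empirical law of the $u_i$ to converge weakly to $\nu$. Define

$$
H_\alpha(u)=\mathbb E\max_{v\in\mathcal S}\Big(\langle v,u+\alpha\varepsilon'\rangle-\tfrac12\|v\|^2\Big)=\tfrac12\Big(\|u\|^2+k\alpha^2-\mathbb E\operatorname{dist}(u+\alpha\varepsilon',\mathcal S)^2\Big).
$$

This function is convex in $u$ and Lipschitz in $(u,\alpha)$. Under the moment constraints, minimizing (5) is the same as maximizing $\int H_\alpha\,\mathrm d\nu'$.

For $\alpha>0$, $H_\alpha$ is a Gaussian convolution of a Lipschitz function, so it is real analytic. It is not affine on any line, because $\mathcal S$ has positive width in every direction and the two asymptotic slopes differ. It is therefore strictly convex.

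**Step 1: Splitting the potential.** Bounding the latent part of each exponent by its maximum over $\mathcal S$ gives, uniformly,

$$
\ell(\sqrt d\,u,\zeta)\le\delta^{-2}d\,H_\alpha(u)+\ell^\xi(\zeta)+o(d). \tag{20}
$$

For a lower bound at $\zeta=0$, cover $\mathcal S$ by finitely many open balls of radius $\eta$ with centers in $\mathcal S$. Each contains at least $c_\eta N$ of the $u_i$. Given $u$ and $\varepsilon'$, restrict the sum defining $\ell$ to the indices $J$ in a ball that contains the maximizing $v$. In $\delta^2\ell$, the latent part then loses at most $C\eta d(1+\|u\|+\|\varepsilon'\|)$.

The set $J$ is independent of the residual noise, so the residual part is at least $\mathbb E\max_JG_j-d/2-\kappa d$. By (9) and (10), this falls short of $\delta^2\ell^\xi(0)$ by at most

$$
\sigma\sqrt d\,\big(\mathfrak m_N-\mathfrak m_{|J|}+C\kappa\beta\big)+o(d).
$$

This is $o(d)$, by (F4), $\sigma=O(\sqrt d)$ and $\kappa\beta\to0$. Letting $\eta\downarrow0$, we obtain

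$$
\ell(\sqrt d\,u,0)\ge\delta^{-2}d\,H_\alpha(u)+\ell^\xi(0)-o(d)(1+\|u\|). \tag{21}
$$

**Step 2: Feasible competitors.** Under $\gamma$, the law of $\zeta$ given $U=u$ is $\mathcal N(m(u),\Sigma^*_{\xi\xi}-Q)$. Here $m$ is affine and $Q=\mathbb E_\gamma[m(U)m(U)^\top]$. The matrix $Q$ has rank at most $k$ and satisfies $Q\preceq\Sigma^*_{\xi\xi}$. Hence

$$
\mathbb E\|m(U)\|^2=\operatorname{tr}Q\le C \tag{22}
$$

under every feasible law.

Fix $\nu'$ with the mean and covariance of $\nu$. Add $\mathcal N(0,d^{-2}I_k)$ noise to a sample of $\nu'$, and apply an affine map so that the result $U'$ has the latent moments of $\gamma$. This map can be chosen to tend to the identity. Draw $\zeta$ from the conditional law above, and let $\pi$ be the law of $(\sqrt d\,U',\zeta)$.

Then $\pi$ is feasible. Since $h(U')\ge-C\log d$, we have $\mathrm{KL}(\pi\|\gamma)=O(\log d)$. Jensen's inequality in $\zeta$, the Lipschitz bound on $\ell$, (21) and (22) give

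$$
\mathbb E_\pi\ell-\mathrm{KL}(\pi\|\gamma)\ge\delta^{-2}d\int H_\alpha\,\mathrm d\nu'+\ell^\xi(0)-o(d).
$$

**Step 3: Comparison with $\rho$.** The residual marginal of $\gamma$ is the Gaussian fit of the $\xi_i$. The Donsker–Varadhan inequality and Lemma 4 give $\mathbb E_\rho f^\xi(\zeta)\le\theta^{-1}\mathrm{KL}(\rho\|\gamma)+o(d)$. Combining this with (7), (20) and Step 2,

$$
\int H_\alpha\,\mathrm d\nu'+\Big(1-\frac1\theta\Big)\frac{\delta^2}d\,\mathrm{KL}(\rho\|\gamma)\le\mathbb E_\rho H_\alpha(U)+o(1). \tag{23}
$$

The laws of $U$ under $\rho$ have bounded second moments. Take any subsequence along which they converge weakly, say to $\nu_\infty$. Then $\mathbb E_\rho H_\alpha(U)\to\int H_\alpha\,\mathrm d\nu_\infty$. The limit has the mean of $\nu$, and $\Gamma=\operatorname{Cov}\nu-\operatorname{Cov}\nu_\infty$ is positive semidefinite.

Apply (23) with $\nu'=\nu_\infty*\mathcal N(0,\Gamma)$. Convexity of $H_\alpha$ gives $\mathrm{KL}(\rho\|\gamma)=o(d)$. For $\alpha>0$, strict convexity also gives $\Gamma=0$. For $\alpha=0$, apply (23) with $\nu'=\nu$ to get $\int\|u\|^2\mathrm d\nu\le\int\|u\|^2\mathrm d\nu_\infty$, so again $\Gamma=0$.

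The convergence therefore holds in $W_2$, and (23) for general $\nu'$ shows that $\nu_\infty\in\mathcal O_\alpha$. As the subsequence was arbitrary, this proves the second limit in Theorem 4, together with $\mathrm{KL}(\rho\|\gamma)=o(d)$ along the full sequence.

The chain rule for relative entropy and (F2) now give

$$
\mathbb E\,W_2^2\big(\rho(\cdot\mid U),\gamma(\cdot\mid U)\big)=o(d).
$$

By (22) and Lemma 1, we may replace $\gamma(\cdot\mid U)$ here by $\mathcal N(0,\Sigma+\delta^2I_d)$. This proves the first limit.

**Step 4: The minimizers.** For $\alpha=0$, the functional (5) is nonnegative and vanishes exactly on the laws supported on $\mathcal S$. Since $\nu$ is such a law, this identifies $\mathcal O_0$.

For $\alpha>0$ we use the standard duality argument for moment problems [20]. The supremum of $\int H_\alpha\,\mathrm d\nu'$ is a finite concave function of the prescribed first and second moments. The moments of $\nu$ are interior to its domain, so it has a supergradient there. Evaluating the supergradient inequality at point masses gives a polynomial $\mathsf Q$ of degree at most two with

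$$
\mathsf Q\ge H_\alpha,\qquad\int\mathsf Q\,\mathrm d\nu=\sup_{\nu'}\int H_\alpha\,\mathrm d\nu'.
$$

Every optimizer is therefore supported on $\{\mathsf Q=H_\alpha\}$. A Lipschitz, strictly convex function is not such a polynomial, so the analytic function $\mathsf Q-H_\alpha$ is nonzero and its zero set is Lebesgue-null. The construction uses only $\alpha$, $\mathcal S$ and the two moments of $\nu$. This proves Theorem 4.

**Step 5: Gaussian mixtures.** Under the hypotheses of Corollary 2, a law on $\mathcal S$ is determined by its first two moments. Hence $\mathcal O_0=\{\nu\}$, and Theorem 4 gives $W_2(\rho,\pi^\delta)=o(\sqrt d)$.

The $2$-Lipschitz function $d^{-1/2}\max_i\langle\xi_i,\zeta\rangle$ has mean at least $(1-o(1))\sqrt d$ under $\hat p^\delta$ and mean $o(\sqrt d)$ under $\pi^\delta$. This gives the lower bound for $\hat p^\delta$. The rescaled latent marginal of $\gamma$ tends to a nondegenerate Gaussian, while that of $\pi^\delta$ tends to the discrete law $\nu$. This gives the lower bound for $\gamma$. ∎
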